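# Nearly Feasible Active-Time Budgets with Unbounded Parallelism: A Two-Thirds Threshold under Unique Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weighted throughput maximization with an active-time budget $K$ and unbounded parallelism. In this setting one can decide in polynomial time whether the budget suffices for all jobs. We ask how much can be completed efficiently when it suffices for almost all of them.

For every $\varepsilon>0$ there are an $\eta>0$ and a deterministic polynomial-time algorithm that completes a $(2/3-\varepsilon)$-fraction of the total weight whenever a $(1-\eta)$-fraction can be completed. Under the Unique Games Conjecture, completing a $(2/3+\varepsilon)$-fraction is NP-hard for every $\eta>0$, even with unit weights and polynomially bounded numbers. This also rules out approximation ratios above $2/3$, where previously only an FPTAS had been excluded. More generally, if all processing times are at most $\alpha K$ for a fixed $\alpha\in(0,1]$, both results hold with $2/3$ replaced by $1-1/(\lceil 1/\alpha\rceil+2)$.

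## 1 Introduction

A machine that is paid for by the hour should run only when many jobs can use it. The active-time model of Chang et al. [5] captures this by charging for each time slot in which some job is processed. Albers and van der Heijden [1] studied the budgeted version with arbitrary processing times, in which the number of active slots is limited and some jobs must be rejected.

We consider their problem with unbounded parallelism, $m=\infty$. Each job $j\in J$ has a window of integer slots $W_j=\{r_j,\dots,d_j\}$, an integer processing time $p_j\ge1$ and a weight $w_j\ge0$. A schedule is a set $A$ of at most $K$ active slots. It completes $j$ if $|A\cap W_j|\ge p_j$. We write $w(J)$ for the total weight and $\mathrm{OPT}$ for the largest weight completed by a schedule.

If all jobs can be completed, a greedy rule finds such a schedule [6]. In general, the problem is NP-hard, has no FPTAS unless $\mathrm P=\mathrm{NP}$, and admits an $\Omega(1/\log K)$-approximation [1]. The reduction in [1] uses heavy jobs to force the shape of the schedule, so its hardness concerns only a vanishing share of the weight.

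This suggests a question. Suppose that the budget is essentially right, and only a few outliers prevent us from completing everything. Can we still complete almost everything? Formally, for which $\rho$ is there an $\eta>0$ such that weight $\rho\, w(J)$ can be completed in polynomial time whenever $\mathrm{OPT}\ge(1-\eta)w(J)$? We call such instances *nearly feasible*. To our knowledge, this question has not been considered for active-time scheduling.

### 1.1 Related work

#### 1.1.1 Almost satisfiable constraints

Zwick [19] initiated the study of algorithms for almost satisfiable constraint systems. Under Khot's Unique Games Conjecture (UGC) [14], it is hard to keep more than half of the arcs of an almost acyclic digraph in an acyclic subgraph [11]. Kenkre et al. [13] study versions with bounded labels and offsets. Our reduction starts from a theorem of O'Donnell, Wu and Zhou [15] on integer difference equations. A proof of the UGC has recently been announced [16], and with it our hardness results become plain NP-hardness results.

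#### 1.1.2 Time-cost tradeoff

Rejecting jobs to meet the budget means deleting arcs to shorten a longest path, as in the discrete time-cost tradeoff problem. Skutella [17] gave bicriteria algorithms for that problem. Svensson [18] ruled out constant factors under the UGC, and Daboul et al. [8] studied bounded depth. These results bound the cost of the deleted arcs and do not determine the fraction that can be kept.

#### 1.1.3 Interval covering

Elbassioni et al. [10] study maximum feasible subsystems with interval matrices and two-sided constraints. Alimi et al. [2] give a PTAS for the transposed version of our problem, in which $K$ intervals are chosen and points have demands. Under the UGC, our results show that choosing points is harder.

### 1.2 Our contributions

We answer the question for every fixed bound on $p_j/K$. All entries below are for $m=\infty$ and nearly feasible instances, and are fractions of $w(J)$.

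| Processing times | Polynomial time (Theorem 2) | NP-hard under the UGC (Theorem 4) |
|---|---|---|
| Unrestricted | $2/3-\varepsilon$ | $2/3+\varepsilon$ |
| $p_j\le\alpha K$, $\ 1/2\le\alpha<1$ | $3/4-\varepsilon$ | $3/4+\varepsilon$ |
| $p_j\le\alpha K$, $\ k=\lceil1/\alpha\rceil$ | $\frac{k+1}{k+2}-\varepsilon$ | $\frac{k+1}{k+2}+\varepsilon$ |

For fixed $\alpha$ and $\varepsilon$, the algorithm is polynomial in the binary input length and never exceeds the budget. Its constants are very large. The hardness holds even for unary input, so it also covers the pseudo-polynomial algorithms considered in [1].

The value $2/3$ arises from two schedules. The first gives up the jobs that cross one point in time and completes almost all others. The second completes the crossing jobs and almost half of the others. Constructing the second schedule is the main algorithmic task. For hardness, we use the fact that the number of active slots before time $t$ is monotone in $t$. This couples many copies of a hard instance so that at most one of them can profit from activating too few slots early.

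We use several known tools: local ratio [3], shifting [12], and dyadic grids shifted by fractions with an odd denominator [4]. The reduction uses a multiscale acyclic graph in the spirit of [7], analysed by a martingale argument as in [9].

Section 2 introduces clocks and ladders. Section 3 shows how to complete half of the weight inside a ladder. Section 4 gives the algorithm, and Section 5 proves the matching hardness.

## 2 Clocks and ladders

We identify slot $t$ with the real interval $[t-1,t]$. The window of $j$ becomes $[u_j,v_j]\subseteq[0,T]$, where $u_j=r_j-1$ and $v_j=d_j$. Jobs with $p_j>\min\{K,v_j-u_j\}$ cannot be completed and are discarded.

A *clock* is a function $x$ with $0\le x(t)-x(s)\le t-s$ for all $s\le t$. Its *cost* on $[s,t]$ is $x(t)-x(s)$. It *gives* job $j$ the amount $x(v_j)-x(u_j)$, and *completes* $j$ if this amount is at least $p_j$.

A schedule defines a clock that measures the active time used so far. Conversely, let $x$ have cost at most $K$ on $[0,T]$, and activate slot $t$ when $\lfloor x(t)\rfloor>\lfloor x(t-1)\rfloor$. This uses at most $K$ slots and completes every job that $x$ completes. It suffices to output the number of active slots between consecutive window endpoints. All clocks that we compute are piecewise linear and have polynomial encoding length.

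A *ramp* is a clock of constant slope $1$. We use three elementary facts.

- Minima, maxima and convex combinations of two clocks are clocks. They complete every job that both clocks complete.
- A ramp completes every job.
- The ramp through $(c,x(c))$ is at most $x$ before time $c$ and at least $x$ after it.

The *constraint graph* has a vertex for each window endpoint and for both ends of the horizon. Consecutive vertices $s<t$ are joined by an arc $s\to t$ of length $0$ and an arc $t\to s$ of length $s-t$. Each job adds an arc $u_j\to v_j$ of length $p_j$.

A clock completes all jobs exactly when its increase along each arc is at least the length of that arc. Since a ramp has this property, there is no positive cycle. The longest-path distances from the first vertex, interpolated linearly, therefore form a cheapest clock that completes all jobs.

**Lemma 1.** *Let $\gamma\le1/3$, and let $S$ be a set of jobs with windows in $[s,t]$. If a clock of cost $C$ on $[s,t]$ gives each $j\in S$ at least $(1-\gamma)p_j$, then a cheapest clock completing $S$ has cost at most $(1+3\gamma)C$.*

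*Proof.* A longest path that uses the job arcs $1,\dots,h$ in this order has length
$$\sum_{i\le h}p_i-\sum_{i<h}\max\{0,v_i-u_{i+1}\}.$$
Choose one with $h$ minimal. If $v_{i-1}\ge u_{i+1}$, omitting job $i$ changes the length by at least $v_i-u_i-p_i\ge0$, contradicting minimality. So the windows with odd index are disjoint, and so are those with even index. Hence $(1-\gamma)\sum_ip_i\le2C$.

If each $p_i$ is replaced by $(1-\gamma)p_i$, the path has length at most $C$. Its true length is therefore at most $C+2\gamma C/(1-\gamma)\le(1+3\gamma)C$. ∎

We apply this lemma to shortened windows. The *core* of $j$ with respect to a clock $Z$ is the shortest prefix of its window on which $Z$ has cost $p_j$. If there is no such prefix, the core is the whole window. A core has length at least $p_j$. If $Z$ gives $j$ at least $(1-\gamma)p_j$, its cost on the core lies between $(1-\gamma)p_j$ and $p_j$.

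**Definition 1 (Ladder).** A *ladder of height $N$* for a set of jobs is a sequence of clocks $0\le X_0\le\dots\le X_N\le K$ on $[0,T]$, called *rungs*, such that
$$X_{\ell+1}(v_j)-X_\ell(u_j)\ge p_j$$
for all these jobs and all $\ell<N$. It is *$\gamma$-accurate* if every rung gives every job at least $(1-\gamma)p_j$. A clock is *inside* the ladder if it lies between $X_0$ and $X_N$.

Every clock inside a ladder respects the budget. If we choose disjoint groups of consecutive rungs and one clock inside each group, we again obtain a ladder.

**Lemma 2.** *For every fixed $N$, we can compute in polynomial time a set $J'\subseteq J$ with $w(J\setminus J')\le2N(w(J)-\mathrm{OPT})$, together with a $(1/N)$-accurate ladder of height $N$ for $J'$.*

*Proof.* Start with $J'=J$. In the constraint graph of $J'$, call the job arcs *full*. Add to each a parallel *reduced* arc of length $(1-1/N)p_j$. Let $X_\ell(t)$ be the maximum length of a walk from $0$ to the vertex $t$ with at most $\ell$ full arcs. If $X_N(T)\le K$, these functions form the required ladder.

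Otherwise we find a simple path from $0$ to $T$ of length greater than $K$ with at most $N$ full arcs. Let $S$ and $R$ be the jobs of its full and reduced arcs. Assign the charge $1/N$ to each job of $S$ and the charge $p_j/p(R)$ to each $j\in R$. The total charge is at most $2$.

We claim that every schedule rejects jobs of total charge at least $1/N$. Suppose that it completes all of $S$ and rejects $R'\subseteq R$. Summing the increments of its clock along the path gives $K>K+p(R)/N-p(R')$. Hence $p(R')>p(R)/N$, which proves the claim.

Subtract from the current weights the largest multiple $\lambda$ of the charges that keeps them nonnegative. Remove the jobs of weight zero from $J'$ and repeat. There are at most $|J|$ rounds. The removed jobs have original weight at most $2\sum\lambda$, while every schedule rejects original weight at least $\sum\lambda/N$. ∎

**Lemma 3 (Splicing).** *Let $X_0\le X_1\le X_2$ be a ladder, and let $R$ be the ramp through $(c,X_1(c))$. Let $x=\max\{X_0,R\}$ before $c$ and $x=\min\{X_2,R\}$ after $c$. Then $x$ is a clock inside the ladder. It completes all jobs whose windows contain $c$, all jobs before $c$ that $X_0$ completes, and all jobs after $c$ that $X_2$ completes.*

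*Proof.* Only the claim for windows containing $c$ needs an argument. Let $u_j\le c\le v_j$. If $x$ equals $R$ at both endpoints, it gives $j$ the amount $v_j-u_j\ge p_j$. If $x(u_j)=X_0(u_j)$, use $x(v_j)\ge X_1(v_j)$. If $x(v_j)=X_2(v_j)$, use $x(u_j)\le X_1(u_j)$. In the last two cases the ladder inequality completes $j$. ∎

## 3 Completing half of the weight inside a ladder

A clock completes a job if it moves up by one rung across the window. We would like to climb most of the time and occasionally return to the bottom. The difficulty is that a clock has slope between $0$ and $1$, so both movements take time.

**Definition 2.** Let $F\le G$ be clocks. An interval $[s,t]$ is

- *falling* for $(F,G)$ if $G(s)\le F(t)$;
- *rising* for $(F,G)$ if $G(t)\le F(s)+t-s$;
- *wide* for $(F,G)$ if it is both.

We apply these terms to a job through its window, and to a ladder through its first and last rung.

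Each property is preserved when the interval is enlarged or when $(F,G)$ is replaced by a pair between $F$ and $G$. We first deal with jobs that are not falling, then with jobs that are not rising, and finally with wide jobs. In this section, all parameters are constants and all sampling takes polynomial time.

**Lemma 4.** *Fix one of the properties falling and rising. From a ladder of height $B^h$ we can sample a subsequence $Y_0,\dots,Y_B$ of its rungs such that the following holds for each job with probability at least $1-B/h$. The job has the property for $(Y_0,Y_B)$, or it has the property for none of the pairs $(Y_{\ell-1},Y_\ell)$.*

*Proof.* Recursively divide the index range $[0,B^h]$ into $B$ equal parts. Choose a uniform depth in $\{0,\dots,h-1\}$ and a uniform node at that depth. Take the rungs at the endpoints of its children.

Along a root-to-leaf path, the property changes from false to true at most once. It therefore changes between the chosen node and a uniform child with probability at most $1/h$. A union bound over the $B$ children proves the claim. ∎

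**Lemma 5.** *For all $H$ and $\varepsilon>0$ there is an $N$ with the following property. Inside any $(1/N)$-accurate ladder of height $N$, we can sample a ladder of height $H$ such that each job, with probability at least $1-\varepsilon$, is falling for the new ladder or is completed by all its rungs.*

*Proof.* We may assume $\varepsilon<1$. Choose an odd $q\ge8(H+1)/\varepsilon$. Let $B+1=(H+1)(16q+1)$, $h=\lceil2B/\varepsilon\rceil$ and $N=B^h$, so $N\ge3q$. Apply Lemma 4 to the property falling, and divide $Y_0,\dots,Y_B$ into $H+1$ groups of $16q+1$ consecutive rungs. We construct one new rung inside each group.

Jobs that are falling for $(Y_0,Y_B)$ remain falling. Call a job *small* if it is falling for no pair $(Y_{\ell-1},Y_\ell)$. It suffices to complete each small job with probability at least $1-4/q$ in each group.

Let $F$ and $G$ be the first and last rung of a group. A small job satisfies $Y_\ell(u_j)>Y_{\ell-1}(v_j)\ge Y_{\ell-1}(u_j)+p_j/2$ for every $\ell$. Hence $G(u_j)-F(u_j)\ge8qp_j$. Extend $F$ and $G$ with slope $1$ beyond $[0,T]$, and put $Z=(F+G)/2$ and $g=(G-F)/2$. Since $F$ and $G$ are nondecreasing,
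$$|g(t)-g(s)|\le|Z(t)-Z(s)|. \tag{1}$$

Fix $2^L\ge K$ and choose $i\in\{0,\dots,q-1\}$ uniformly. For each power of two $\lambda\le2^L$, the *cells* of length $\lambda$ are the intervals $[a,a+\lambda)$ with $a\in i2^L/q+\lambda\mathbb Z$. Any two cells are nested or disjoint. Since $q$ is odd, the position of a fixed number within its cell of length $\lambda$ is uniform on $q$ values spaced $\lambda/q$ apart.

For a small job $j$, let $\lambda_j$ be the power of two with $g(u_j)/4<\lambda_j\le g(u_j)/2$. Then $\lambda_j>qp_j$. Select the cell of length $\lambda_j$ that contains $Z(u_j)$. By (1), we have $g(t)\ge\lambda_j$ whenever $Z(t)$ lies in the closure of this cell. Keep only the inclusion-maximal selected cells. The kept cell containing $Z(u_j)$ has length at most $g(u_j)<4\lambda_j$, so its length is $\lambda_j$ or $2\lambda_j$.

Consider a kept cell $[a,a+\lambda)$. Let $s$ and $t$ be the first times at which $Z$ equals $a$ and $a+\lambda$. Take the jobs whose cores are mapped by $Z$ into $[a,a+(1-1/q)\lambda]$. By Lemma 1, some clock on $[s,t]$ completes them in their cores at cost at most
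$$(1+3/N)(1-1/q)\lambda\le\lambda.$$
Since $t-s\ge\lambda$, a convex combination with a ramp has cost exactly $\lambda$. Translate this clock to start at $a$, and use it in place of $Z$ on $[s,t]$. It differs from $Z$ by at most $\lambda\le g$, so it lies between $F$ and $G$. Doing this for all kept cells gives the new rung.

The core of a small job $j$ is mapped to an interval that starts at $Z(u_j)$ and has length at most $p_j<\lambda_j/q$. So $j$ is completed unless $Z(u_j)$ lies in the last $2/q$ fraction of its cell of length $\lambda_j$ or of length $2\lambda_j$. This has probability at most $4/q$. ∎

**Lemma 6.** *For all $H$ and $\varepsilon>0$ there is an $N$ with the following property. Suppose that each job is falling for a given ladder of height $N$ or is completed by all its rungs. Inside this ladder we can sample a ladder of height $H$ such that each job, with probability at least $1-\varepsilon$, is wide for the new ladder or is completed by all its rungs.*

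*Proof.* We may assume $\varepsilon<1$. Let $q=\lceil8/\varepsilon\rceil$, $B+1=(H+1)2^q$, $h=\lceil2B/\varepsilon\rceil$ and $N=B^h$. Apply Lemma 4 to the property rising, and ignore the jobs for which its conclusion fails. Jobs that are wide for $(Y_0,Y_B)$ will remain wide. Every other job has one of two types.

- (a) It is not falling for $(Y_0,Y_B)$. Then it is not falling for the given ladder, so all rungs complete it.
- (b) It is falling for $(Y_0,Y_B)$ and is rising for no pair $(Y_{\ell-1},Y_\ell)$.

We first prove a claim by induction on $e$. *For any $e$ windows of type (b) and any $2^e$ consecutive rungs, some clock inside these rungs has slope $1$ on the $e$ windows and completes all jobs of type (a).*

For $e=0$, take the single rung. For $e>0$, apply the claim to the first $e-1$ windows in the lower and the upper half of the rungs. This gives clocks $P\le Q$. Two consecutive rungs lie between them, so the last window $[u,v]$ is not rising for $(P,Q)$. The ramp $R$ through $(u,P(u))$ therefore satisfies $R(v)<Q(v)$, and hence $P\le R\le Q$ on $[u,v]$. The clock $\min\{Q,\max\{P,R\}\}$ proves the claim, since minima and maxima preserve slope $1$ on the earlier windows.

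Among the inclusion-maximal windows of type (b), choose a minimal subfamily $I_1,I_2,\dots$ with the same union, sorted from left to right. By minimality, $I_i$ and $I_{i+2}$ are disjoint. A window that meets $I_i$ and $I_{i'}$ with $i'\ge i+4$ properly contains $I_{i+2}$. This is impossible for type (b) by maximality, and for type (a) because $I_{i+2}$ is falling. So each window of either type meets at most four of the $I_i$.

Choose a uniform residue modulo $q$, and call the $I_i$ with index in this class *breaks*. A window of either type meets a break with probability at most $4/q\le\varepsilon/2$. The breaks divide the rest of the horizon into *stretches*. Each stretch meets at most $q-1$ intervals $I_i$ that are not breaks.

Divide $Y_0,\dots,Y_B$ into $H+1$ groups of $2^q$ consecutive rungs. For a group with first rung $F$ and last rung $G$, define a new rung $Y$ as follows.

- On a stretch $[s,t]$, take the clock from the claim for its at most $q-1$ intervals. Let $Y$ be the minimum of this clock and the ramp through $(s,F(s))$. Then $Y(s)=F(s)$.
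- On the break that starts at $t$, let $Y=\max\{Y(t),F\}$. Since the break is falling, $Y$ equals $F$ at its end.

If a break starts at time $0$, we set $Y(0)=F(0)$. The pieces fit together to a clock between $F$ and $G$. It completes every job of type (a) whose window meets no break, and it has slope $1$ on every window of type (b) that meets no break. ∎

**Lemma 7.** *Let $0<\delta<1$ and $(1-\delta)^M\le\delta$. Suppose that each job is wide for a ladder $X_0,\dots,X_{2M+1}$ or is completed by all its rungs. Then we can sample a clock inside the ladder that completes each job with probability at least $1/2-6\delta$.*

*Proof.* Let $c_0=0$, and let $c_i$ be the earliest right endpoint of a wide window that starts at or after $c_{i-1}$. Suppose that this process stops at $c_e$. The *segments* are $[c_{i-1},c_i)$ for $1\le i\le e$, followed by $[c_e,T]$. Each interval $[c_{i-1},c_i]$ is wide, and the endpoints of a wide window lie in different segments.

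Mark each segment independently with probability $\delta$. Let $a_0=0$. Put $a_i=0$ if segment $i$ is marked, and $a_i=a_{i-1}+1$ otherwise. Let $\ell_i=2\min\{a_i,M\}$, and let $R_i$ be the ramp through $(c_i,X_{\ell_i}(c_i))$. Segment $i\le e$ is *good* if $\ell_i=\ell_{i-1}+2$, and the last segment is always good. A segment is good with probability at least $1-\delta-(1-\delta)^M\ge1-2\delta$.

We define a clock $x$ with $x(c_i)=X_{\ell_i}(c_i)$ for all $i$. On a good segment $i\le e$, let
$$x=\min\bigl\{R_{i-1},\ \max\{X_{\ell_i-1},R_i\}\bigr\}.$$
This has the required endpoint values because the segment is rising. It lies between $X_{\ell_{i-1}}$ and $X_{\ell_i}$. On the last segment, let $x=\min\{R_e,X_{\ell_e+1}\}$.

On any other segment, interpolate linearly between the required endpoint values and truncate the result to lie between $X_0$ and $X_{2M+1}$. The interpolation has slope in $[0,1]$ because the segment is wide.

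Let $u_j$ and $v_j$ lie in segments $i$ and $i'$, and assume that both are good. There are three cases.

1. If $i'=i$, the job is not wide, so all rungs complete it. On this segment $x$ is built from rungs and ramps by minima and maxima, so $x$ completes it too.
2. If $i'=i+1$, then $x(u_j)\le\max\{X_{\ell_i-1},R_i\}(u_j)$ and $x(v_j)\ge\min\{X_{\ell_i+1},R_i\}(v_j)$. The job is completed by Lemma 3.
3. If $i'\ge i+2$, then $x(u_j)\le X_{\ell_i}(u_j)$ and $x(v_j)\ge X_{\ell_{i'-1}}(v_j)$. The job is completed if $\ell_{i'-1}>\ell_i$.

It remains to bound the unconditional probability that $\ell_{i'-1}>\ell_i$ in the third case. Let $d=i'-1-i\ge1$. The marks can be coupled with independent variables $\Gamma,\Gamma'$, each taking the value $z\ge0$ with probability $\delta(1-\delta)^z$, such that $a_i=\min\{\Gamma,i\}$ and
$$a_{i'-1}=\begin{cases}\Gamma'&\text{if }\Gamma'<d,\\ a_i+d&\text{otherwise.}\end{cases}$$
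Thus $\Gamma'>\Gamma$ implies $a_{i'-1}>a_i$. By symmetry, and since $\Pr[\Gamma=\Gamma']\le\delta$, this event has probability at least $(1-\delta)/2$. It implies $\ell_{i'-1}>\ell_i$ unless $a_i\ge M$, which has probability at most $\delta$. Subtracting $4\delta$ for the two segments proves the lemma. ∎

**Theorem 1.** *Let $m=\infty$. For every $\varepsilon>0$ there are an $N$ and a deterministic polynomial-time algorithm with the following property. Given a $(1/N)$-accurate ladder of height $N$ for a job set $S$, it computes a clock inside the ladder that completes weight at least $(1/2-\varepsilon)w(S)$.*

*Proof.* Apply Lemmas 5, 6 and 7 in this order, each with error parameter $\varepsilon/8$, choosing the heights in reverse order. After each of the first two steps, drop the jobs for which its conclusion fails. Every job is then completed with probability at least $1/2-\varepsilon$.

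The random choices in Lemmas 5 and 6 have a constant number of outcomes, which we enumerate. In Lemma 7, the sufficient condition that we analysed for a job depends on at most $2M+2$ marks. The method of conditional expectations therefore fixes the marks in polynomial time. ∎

## 4 An algorithm for nearly feasible instances

Fix a rational $\alpha\in(0,1]$ and let $k=\lceil1/\alpha\rceil$. The case $\alpha=1$ covers all instances, since jobs with $p_j>K$ have been discarded.

We place $k$ short zones along the budget so that no job crosses two of them. Giving up the jobs that cross one zone frees enough budget to complete the other jobs. Alternatively, splicing completes the crossing jobs of all zones at once, and Theorem 1 completes half of the rest.

**Theorem 2.** *Let $m=\infty$, and fix $\alpha\in(0,1]$ and $\varepsilon>0$. There are a constant $C$ and a deterministic polynomial-time algorithm that, on instances with $p_j\le\alpha K$ for all jobs, returns a schedule of weight*
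$$\mathrm{ALG}\ge\Bigl(\frac{k+1}{k+2}-\varepsilon\Bigr)w(J)-C\,\bigl(w(J)-\mathrm{OPT}\bigr),\qquad k=\lceil1/\alpha\rceil.$$
*For $\alpha=1$, no restriction on the processing times is needed. In particular, $\mathrm{OPT}\ge(1-\varepsilon/C)w(J)$ implies $\mathrm{ALG}\ge(\frac{k+1}{k+2}-2\varepsilon)w(J)$.*

*Proof.* An irrational $\alpha$ can be increased to a rational number without changing $k$. Let $\beta=(1-(k-1)\alpha)/k>0$ and $q=\lceil4/\varepsilon\rceil$. Let $N_0$ be the height from Theorem 1 for error $\varepsilon/2$. Apply Lemma 2 with an integer
$$N\ge\max\{3q/\beta,\ (k+1)(N_0+2)\}.$$
Let $Z=X_0$. The *span* of a job in $J'$ is the image under $Z$ of its core. It is a closed subinterval of $[0,K]$ of length at most $\alpha K$.

For $i=1,\dots,k$, take the interval of length $\beta K$ starting at $(i-1)(\alpha+\beta)K$, and divide it into $q$ equal open parts. Let *zone* $i$ be the part that contains the least weight of span endpoints. Drop the jobs with a span endpoint in a zone. The remaining weight is $w'\ge(1-2/q)w(J')$.

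The zones lie in $[0,K]$ at mutual distance at least $\alpha K$. Each remaining span therefore meets at most one zone, and contains it if it does. Let $w^{(i)}$ be the weight of the jobs whose spans contain zone $i$, and let $w^{(0)}=w'-\sum_{i\ge1}w^{(i)}$. We construct $k+1$ schedules.

*Giving up one zone.* Let zone $i$ be $(a,b)$. The cores with spans in $[0,a]$ and those with spans in $[b,K]$ lie in two disjoint time intervals. On these intervals, $Z$ has cost at most $a$ and $K-b$. By Lemma 1, all these jobs can be completed at cost at most
$$(1+3/N)(1-\beta/q)K\le K.$$
This gives a schedule of weight at least $w'-w^{(i)}$ for each $i=1,\dots,k$.

*Splicing at all zones.* Let $c_i$ be a time at which $Z$ equals the midpoint of zone $i$, or $c_i=T$ if there is none. A job whose span contains zone $i$ has $c_i$ in its window. Divide the jobs whose windows contain no $c_i$ into sets $S_0,\dots,S_k$, according to the number of points $c_i$ before them.

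Choose $k+1$ groups of $N_0+1$ consecutive rungs, numbered $0,\dots,k$ from the bottom and separated by single rungs. Theorem 1 gives a clock $x_i$ inside group $i$ that completes weight at least $(1/2-\varepsilon/2)w(S_i)$ of $S_i$.

Let $y_0=x_0$. For $i=1,\dots,k$, obtain $y_i$ by applying Lemma 3 at $c_i$ to $y_{i-1}$, the $i$-th separating rung, and $x_i$. Then $y_k$ completes every job whose window contains some $c_i$, and every job of $S_i$ that $x_i$ completes. Its weight is at least
$$\sum_{i\ge1}w^{(i)}+(1/2-\varepsilon/2)w^{(0)}.$$

We return the best of these schedules. Counting the last one twice and each other one once, their average weight is at least
$$\frac{kw'-\sum_{i\ge1}w^{(i)}+2\sum_{i\ge1}w^{(i)}+(1-\varepsilon)w^{(0)}}{k+2}\ \ge\ \Bigl(\frac{k+1}{k+2}-\frac\varepsilon2\Bigr)w'.$$
Together with Lemma 2, this proves the theorem with $C=2N$. ∎

## 5 Hardness of nearly feasible instances

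We reduce from the following problem.

**Theorem 3 (O'Donnell, Wu and Zhou [15]).** *Assume the UGC. For every $\varepsilon>0$ there is an integer $Q\ge1$ such that the following holds. Given a probability distribution on equations $y_{a'}-y_a=c$ with integer constants $|c|\le Q$, it is NP-hard to distinguish between:*

- *Yes: some integer assignment satisfies weight at least $1-\varepsilon$.*
- *No: every integer assignment satisfies weight at most $\varepsilon$.*

Let $V$ be the set of variables, and let $\varepsilon<1/2$. We make three normalizations.

First, we may assume $a\ne a'$. Equations with $a=a'$ have a fixed truth value, so they either decide the instance or have weight at most $2\varepsilon$. In the latter case we delete them, which changes $\varepsilon$ by a constant factor when $\varepsilon$ is small.

Second, we may assume that the distribution is invariant under $(a,a',c)\mapsto(a',a,-c)$.

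Third, let $B=\lceil Q/\varepsilon\rceil$. In the Yes case, add a common uniform shift to all values and reduce them modulo $B$. This breaks each satisfied equation with probability at most $Q/B$. So some $y\in\{0,\dots,B-1\}^V$ satisfies weight at least $1-2\varepsilon$.

We first treat $\alpha=1$. Let $q=\lceil1/\varepsilon\rceil$, $h=\lceil7B/\varepsilon^2\rceil$ and $D=2^h$.

A *checkpoint* is a triple $z=(\omega,a,t)\in[D]^q\times V\times[q]$. We order the $S$ checkpoints lexicographically and put $\Lambda=10BS$. Number the words over $[D]$ of length less than $q$ by $1,2,\dots$ in lexicographic order, with each word preceding its extensions. The *unit* of $z=(\omega,a,t)$ is $\kappa_z=\Lambda^e$, where $e$ is the number of the word $\omega_1\cdots\omega_{t-1}$. Define
$$b_z=2B\sum_{z'<z}\kappa_{z'},\qquad K=2B\sum_z\kappa_z.$$
The $i$-th checkpoint is placed at time $iK$, and $T=(S+1)K$. We write $x(z)$ for the value of a clock at checkpoint $z$. The intended value at $z=(\omega,a,t)$ is $b_z+y_a\kappa_z$.

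There are two types of jobs.

**Cap jobs.** Let $\nu$ be the distribution on checkpoints in which $\omega$ and $t$ are uniform and $a$ is the first variable of a random equation, all independently. The cap job of $z$ has the window from $z$ to $T$, processing time $K-b_z-B\kappa_z$, and weight $\nu(z)/3$.

**Link jobs.** Choose independently an equation $(a,a',c)$, a uniform $t\in[q]$, and uniform words $\sigma\in[D]^{t-1}$ and $\tau\in[D]^{q-t}$. Choose a uniform depth in $\{0,\dots,h-1\}$ and a uniform dyadic interval $I\subseteq[D]$ at that depth. Finally, choose $i$ uniformly in the left half of $I$ and $i'$ uniformly in its right half.

The corresponding link job has the window from $z^-=(\sigma i\tau,a,t)$ to its *head* $z=(\sigma i'\tau,a',t)$. These two checkpoints have the same unit. Its processing time is $b_z-b_{z^-}+c\kappa_z$, and its weight is $2/3$ times the probability of the choices.

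The total weight is $1$, and all processing times lie between $1$ and $K$. The distributions of $z^-$ and $z$ average to $\nu$. Since $D$ and $q$ are constants, all time values are polynomial in $|V|$.

**Lemma 8.** *In the Yes case, $\mathrm{OPT}\ge1-2\varepsilon$.*

*Proof.* Put $x(0)=0$, $x(T)=K$ and $x(z)=b_z+y_a\kappa_z$ for $z=(\omega,a,t)$. These values are nondecreasing, and consecutive points are $K$ time units apart. Linear interpolation therefore gives a clock of cost $K$. It completes all cap jobs and all link jobs of satisfied equations. ∎

Now fix any schedule, with clock $x$ and $x(0)=0$. The *label* of $z$ is $\ell_z=\lfloor(x(z)-b_z)/\kappa_z\rfloor$. Call $z$ *high* if $\ell_z>B$ and *deep* if $\ell_z<-1$. A completed link job satisfies $\ell_z-\ell_{z^-}\ge c$, and the cap job of a high checkpoint is not completed.

Cap jobs thus penalize labels that are too large. No job directly penalizes labels that are too small. The next lemma shows that the monotonicity of $x$ does so instead.

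**Lemma 9.** *If a link job with head $z=(\omega,a,t)$ is completed, then no checkpoint $z'=(\omega,a,t')$ with $t'>t$ is deep.*

*Proof.* Let the link start at $z^-$. The word of $z^-$ agrees with $\omega$ in its first $t-1$ letters and is smaller in letter $t$. For every checkpoint up to $z^-$, the word defining its unit therefore precedes $\omega_1\cdots\omega_t$. So its unit is at most $\kappa_{z'}/\Lambda$. The same bound holds for the checkpoints $(\omega,a,t'')$ with $t\le t''<t'$. Hence
$$b_{z^-}+Q\kappa_z\le\frac{3BS}{\Lambda}\kappa_{z'},\qquad b_{z'}-b_z\le\frac{2BS}{\Lambda}\kappa_{z'}.$$
Since the link is completed and $x(z^-)\ge0$,
$$x(z')\ge x(z)\ge b_z-b_{z^-}-Q\kappa_z\ge b_{z'}-\kappa_{z'}/2.$$
Thus $\ell_{z'}\ge-1$. ∎

**Lemma 10.** *In the No case, $\mathrm{OPT}\le2/3+3\varepsilon$.*

*Proof.* Let $H$ be the $\nu$-measure of the high checkpoints. The completed cap jobs have weight at most $(1-H)/3$. We now bound the probability that a random link job is completed.

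Consider first the completed links with a deep head. By Lemma 9, such a head is the last deep checkpoint among those with the same $(\omega,a)$. These last checkpoints have $\nu$-measure at most $1/q$. The distribution of the head is at most $2\nu$, so these links contribute at most $2/q\le2\varepsilon$.

For the other links, let $\bar\ell_z$ be the label truncated to $[-Q-2,\ B+Q+1]$. This range has at most $7B$ values. Define $\chi_c(\lambda,\lambda')=1$ if $\lambda'-\lambda\ge c$ or if both $\lambda$ and $\lambda'$ exceed $B$. Otherwise let $\chi_c(\lambda,\lambda')=0$.

A completed link whose head is not deep satisfies $\chi_c(\bar\ell_{z^-},\bar\ell_z)=1$. This is clear if both ends are high. Otherwise, truncation decreases $\ell_z-\ell_{z^-}$ only if $\ell_z>B+Q+1$ or $\ell_{z^-}<-Q-2$. In both cases the truncated difference still exceeds $Q$.

Fix $t,\sigma,\tau$. For a variable $a$ and a dyadic interval $I$, let $\mu_a^I$ be the distribution of the truncated label of $(\sigma i\tau,a,t)$ for uniform $i\in I$. Along a random root-to-leaf path of dyadic intervals, $\mu_a^I$ is a martingale of probability vectors. Its increments are orthogonal, so their expected squared Euclidean norms sum to at most $1$.

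The two halves of an interval give opposite increments. Thus, for the random interval $I$ in the construction and either fixed half $I'$,
$$\mathbb E\,\|\mu_a^{I'}-\mu_a^I\|_2^2\le1/h.$$
By Cauchy–Schwarz, the expected total variation distance is at most $\frac12\sqrt{7B/h}\le\varepsilon/2$. We may therefore replace the two truncated labels of a random link by independent samples from $\mu_a^I$ and $\mu_{a'}^I$. This changes the expectation of $\chi_c$ by at most $\varepsilon$.

Given $I$, draw $y_a\sim\mu_a^I$ independently for all variables. This is an integer assignment, so it satisfies equations of weight at most $\varepsilon$. Moreover,
$$\chi_c(y_a,y_{a'})+\chi_{-c}(y_{a'},y_a)\le1+\mathbf 1[y_{a'}-y_a=c]+\mathbf 1[y_a>B].$$
Average over all choices, including $t,\sigma,\tau$. The last term has expectation $H$. By the symmetry of the equations, $\mathbb E\,\chi_c(y_a,y_{a'})\le(1+\varepsilon+H)/2$.

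The weight of the schedule is therefore at most
$$\frac23\Bigl(\frac{1+\varepsilon+H}{2}+\varepsilon+2\varepsilon\Bigr)+\frac{1-H}{3}\le\frac23+3\varepsilon.\qquad∎$$

**Theorem 4.** *Assume the UGC. Fix $\alpha\in(0,1]$ and $\varepsilon>0$, and let $k=\lceil1/\alpha\rceil$. For instances with $m=\infty$ and $p_j\le\alpha K$ for all jobs, it is NP-hard to distinguish*
$$\mathrm{OPT}\ge(1-\varepsilon)w(J)\qquad\text{from}\qquad\mathrm{OPT}\le\Bigl(\frac{k+1}{k+2}+\varepsilon\Bigr)w(J).$$
*This holds even with unit weights and polynomially bounded numbers. In particular, under the UGC and $\mathrm P\ne\mathrm{NP}$, the unrestricted problem has no polynomial-time or pseudo-polynomial approximation with a constant ratio above $2/3$.*

*Proof.* Append $k-1$ jobs to the instance above, with disjoint windows of length $K$ after time $T$. Each has processing time $K$ and weight $1/3$. Set the new budget to $kK$. Every processing time is at most $K\le\alpha\cdot kK$, and the total weight is $(k+2)/3$.

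In the Yes case, Lemma 8 gives a schedule that loses weight at most $2\varepsilon$. In the No case, a schedule either rejects a new job or leaves at most $K$ slots for the original instance. By Lemma 10, it loses at least $1/3-3\varepsilon$. This is at least a $(\frac1{k+2}-3\varepsilon)$-fraction of the total weight.

Finally, let $n$ be the number of jobs, and replace each job $j$ by $\lfloor nw_j/\varepsilon\rfloor$ copies of unit weight. Since $m=\infty$, this changes every completed fraction by only $O(\varepsilon)$. Rescaling $\varepsilon$ proves the theorem. ∎

## 6 Conclusion and Future Work

With unbounded parallelism, a feasible instance can be solved completely. Under the UGC and $\mathrm P\ne\mathrm{NP}$, an arbitrarily small constant share of outliers lowers the efficiently achievable fraction to exactly $2/3$. If processing times are at most $\alpha K$, the threshold is $1-1/(\lceil1/\alpha\rceil+2)$.

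Our algorithm gives no guarantee on instances that are far from feasible. It remains open whether $2/3$ is also the optimal approximation ratio on all instances with $m=\infty$. The hardness carries over when a finite capacity $m$ is part of the input, but the algorithm does not, and the threshold in that setting is open as well.
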